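# Computing the Euclidean and Affine Formulation Groups of a Mathematical Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Automatic symmetry detection for Mixed-Integer Nonlinear Programs finds permutations and reflections of the variables, but misses rotations and other symmetries that mix them. We consider programs given by expression trees whose leaves are rational polynomials of degree at most two. We prove that (a) the group of all Euclidean isometries preserving such a formulation, with both its continuous and its discrete part, can be computed in deterministic quasipolynomial time; and (b) the same holds for the group of all invertible affine maps preserving the formulation, provided we are given a strictly convex linear combination of the leaves and of the squares of the linear leaves. Both groups contain Liberti's formulation group, and both problems are at least as hard as Graph Isomorphism. We derive symmetry breaking constraints from these groups and apply the results to the Kissing Number Problem.

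## 1 Introduction

We study Mixed-Integer Nonlinear Programs (MINLPs) written as

$$\left.\begin{array}{rl}\min\limits_{x\in\mathbb R^n}& f(x)\\ \forall i\le p& g_i(x)\in C_i,\end{array}\right\}\tag{1}$$

where each $C_i$ is a named subset of $\mathbb R$, such as $(-\infty,0]$, $\{0\}$ or $\mathbb Z_{\le0}$. Bounds are treated as constraints. For example, an integer variable with integer bounds is described by $x_j-x_j^U\in\mathbb Z_{\le0}$ and $x_j^L-x_j\in\mathbb Z_{\le0}$.

The functions $f,g_i$ are given by expression trees. Their leaves, which we call *atoms*, are rational polynomials of degree at most two. Variables and constants are atoms, so every factorable MINLP with rational data has this form.

Liberti [13, Thm. 6.4] proved that the *formulation group* $G_P$ of a program $P$, consisting of the variable permutations that preserve the formulation, can be read off the automorphism group of a coloured graph. By Babai's theorem [1], $G_P$ is therefore computable in quasipolynomial time.

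The group $G_P$ depends on the coordinates and on how each quadratic expression is written, and it contains no continuous symmetries. We replace it with two larger groups, defined in Sect. 4. The group $\mathrm{Aff}(P)$ consists of all invertible affine maps preserving the formulation, and $\mathrm{Euc}(P)$ consists of the Euclidean isometries among them.

**1.1 Definition**
*A program $P$ is* definite *if some linear combination of its atoms and of the squares of its atoms of degree one is strictly convex. A rational vector of coefficients of such a combination is a* certificate.

A program is definite if every variable has an explicit bound. It is also definite if a combination of its quadratic constraints describes an ellipsoid. No individual atom has to be convex.

**1.2 Theorem**
*Let $P$ be a program (1), and let $\ell$ be the length of the input.*

*(a) The group $\mathrm{Euc}(P)$ can be computed deterministically in time $\exp((\log\ell)^{O(1)})$.*

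*(b) If $P$ is definite and the input includes a certificate, the same holds for $\mathrm{Aff}(P)$.*

The groups may be infinite; Sect. 4.2 specifies the output. For quadratically constrained programs with one atom per function, they contain every isometry (respectively, every invertible affine map) that preserves the objective function and permutes the constraints. In general, the operators above the atoms are compared syntactically, and constraints are never rescaled or combined, as in [13].

The continuous part of these groups is a matter of linear algebra. The difficulty is to decide which permutations of the atoms are induced by isometries. This is governed by exponentially many traces of matrix products. We show that the traces can be imposed one length at a time, each length requiring the stabilizer of a single vector in a representation of polynomial dimension.

Sect. 2 fixes notation, and Sect. 3 discusses earlier work. The groups are defined in Sect. 4. Sect. 5 supplies the stabilizer computation, and Sect. 6 proves Thm. 1.2. Symmetry breaking constraints and the Kissing Number Problem are treated in Sects. 7 and 8.

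## 2 Notation

Groups act on the left, and permutation groups are given by generators. Logarithms are in base 2. A *quasipolynomial* bound has the form $\exp((\log\ell)^{O(1)})$, and running times count bit operations. Atoms are encoded by their full coefficient lists.

We write $\hat x=(x,1)$ and $e=(0,\dots,0,1)^\top$. An affine map $T$ corresponds to a matrix $\hat T$ of order $n+1$ with last row $e^\top$. A polynomial of degree at most two equals $\hat x^\top Q\hat x$ for a unique symmetric matrix $Q$.

For a positive definite matrix $S$, put $X^*=S^{-1}X^\top S$. We call $X$ *$S$-orthogonal* if $X^*X=I$ and *$S$-skew* if $X^*=-X$.

We use three published results.

* **(R1)** For $H\le S_m$, the following can be computed in deterministic polynomial time [9, 14, 18]: a generating set of size at most $m^2$; pointwise stabilizers; a chief series; and a composition series, with a faithful permutation representation of degree at most $m$ for each factor. Preimages under these representations are also computable. By passing to an orbit and a block system, we may take the representations to be primitive.
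* **(R2)** There is a constant $c_0\ge1$ such that every nonabelian simple primitive group of degree at most $m$ either has order at most $c_0m^{1+\log m}$, or is an alternating group $A_a$, $a\le m$, acting on the subsets of some fixed size. This is a special case of Maróti's theorem [16].
* **(R3)** Given $G\le\mathrm{Sym}(\Omega)$ and a colouring of $\Omega$, the colour-preserving subgroup of $G$ can be computed in deterministic quasipolynomial time [1, 6]. This includes automorphism groups of coloured graphs.

## 3 Literature review

Earlier work on detection falls into three groups, according to the maps and the data allowed.

The first uses graphs to find permutations and signed permutations. It includes Liberti's expression DAGs [13], the graphs of Kouyialis and Misener for quadratic programs [11], and Hojny's framework for reflections in MINLPs [7]. These methods do not find general rotations. Hojny and Liberti [8] study how to handle rotations that are known from the model.

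The second allows all linear maps but only linear data. Bremner et al. [2] compute the linear maps permuting a finite spanning set of vectors. They construct an invariant inner product and compute the automorphisms of the resulting Gram matrix. When all atoms are affine, this is essentially our problem.

The third concerns quadratic data and is closest to this paper. Eremeev and Yurkov [4] consider programs given by quadratic forms whose constraint matrices have a positive definite sum. They reduce linear symmetries to orthogonal ones and describe the structure of the group. King, Mixon and Waldron [10] test isometry of *ordered* tuples of subspaces in polynomial time, using traces on a basis of matrix products. They prove that the unordered problem is at least as hard as Graph Isomorphism. They also show that a fixed separating family of such traces needs factorially many members [10, Lemma 8]. We know of no earlier subexponential algorithm for the unordered problem, or for $\mathrm{Euc}(P)$, even for quadratic programs.

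Several ideas in our proof are borrowed. Growing a basis of products by length is the standard method for weighted automata [19] and is used in [10]. Using eigenvectors to obtain short orbits is a heuristic of Murray and O'Brien [17]. Decomposing a representation along normal subgroups is classical, and was used algorithmically by Luks [15].

## 4 Groups of a mathematical program

### 4.1 Definitions

Two expression trees are *equivalent* if they coincide after reordering the arguments of commutative operators, with atoms compared as polynomials. We write $P\equiv P'$ if the objective trees are equivalent and some bijection between the constraints preserves the names $C_i$ and pairs equivalent trees. Let $P\circ T$ be obtained by composing each atom with $T$. Define

$$\mathrm{Aff}(P)=\{T:\mathbb R^n\to\mathbb R^n\text{ invertible and affine}\mid P\circ T\equiv P\},$$

and let $\mathrm{Euc}(P)$ be its subgroup of Euclidean isometries. These maps preserve feasibility, including integrality, and objective values.

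A permutation that preserves the trees, the bounds and the integer variables belongs to both groups. Hence

$$G_P\le\mathrm{Euc}(P)\le\mathrm{Aff}(P).$$

Adding the vacuous constraints $x_j\in\mathbb R$, under a new name, forces every symmetry to permute the variables. The permutation case is thus a special case of Thm. 1.2.

One may replace every maximal subexpression that is built from sums and products and has formal degree at most two by a single atom. This operation commutes with composition by $T$, so it can only enlarge the groups. Moreover, $\mathrm{Aff}(P\circ U)=U^{-1}\mathrm{Aff}(P)U$ for every invertible affine $U$.

After this replacement, therefore, $\mathrm{Aff}(P)$ contains a conjugate of the formulation group of every program obtained by changing coordinates and rewriting atoms as such subexpressions. Liberti [13, Sect. 8.3] asks which reformulation has the largest group. For this class of reformulations, $\mathrm{Aff}(P)$ captures all their symmetries at once.

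Let $q_1,\dots,q_m$ be the distinct atoms. For $\sigma\in S_m$, let $P[\sigma]$ be obtained by writing $q_{\sigma(i)}$ in place of each $q_i$. Put $G_D=\{\sigma\mid P[\sigma]\equiv P\}$.

**4.1 Lemma**
*The group $G_D$ can be computed in quasipolynomial time. An invertible affine map $T$ belongs to $\mathrm{Aff}(P)$ if and only if some $\sigma\in G_D$ satisfies*

$$\forall i\le m\qquad q_{\sigma(i)}\circ T=q_i.\tag{2}$$

*This $\sigma$ is unique, and $\varphi:T\mapsto\sigma$ is a homomorphism.*

*Proof.* We apply the construction of [13] with atoms in place of variables. Above each tree add a node coloured "objective" or $C_i$. Colour operators by their names, merge equal leaves, and give all leaves one further colour. Subdivide each arc leaving an operator, and colour the new node by the argument position, or by 0 if the operator is commutative.

An automorphism of this graph maps each tree isomorphically onto a tree with the same top colour. Conversely, an equivalence $P[\sigma]\equiv P$ defines an automorphism. So $G_D$ is the action of the automorphism group on the leaves, and (R3) computes it.

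If (2) holds with $\sigma\in G_D$, then $P\circ T\equiv P[\sigma]\circ T=P$. Conversely, if $P\circ T\equiv P$, composition with $T$ permutes the atoms. This determines a unique $\sigma$ satisfying (2), and $P[\sigma^{-1}]=P\circ T\equiv P$. Composing two instances of (2) gives the last claim. □

### 4.2 The output

To *compute* a group $E\le\mathrm{Aff}(P)$ means to return generators of the finite group $\varphi(E)$, together with these rational data:

* a new origin $c$ and a basis of a subspace $L\subseteq\mathbb R^n$;
* a positive definite matrix $S$ of order $n+1$;
* a basis of a real matrix algebra $\mathcal C$;
* an invertible matrix $R$ for each generator of $\varphi(E)$.

In coordinates with origin $c$, the group $E$ must be generated by the translations along $L$, the $S$-orthogonal elements of $\mathcal C$ with last row $e^\top$, and the matrices $\pm R(R^*R)^{-1/2}$. The sign is chosen so that the last row is $e^\top$.

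In our construction, the Lie algebra of $E$ is spanned by the translations along $L$ and the $S$-skew elements of $\mathcal C$. Square roots are unavoidable, since rational programs can have irrational symmetries.

**4.2 Proposition**
*Both problems in Thm. 1.2 are at least as hard as Graph Isomorphism.*

*Proof.* Given a graph, take $f=0$, a constraint $-x_i\le0$ for each vertex, and a constraint $x_i+x_j-1=0$ for each edge. The squares of the atoms $-x_i$ give a certificate. Every symmetry permutes the inequalities and hence the variables. Both groups therefore equal the automorphism group of the graph. □

## 5 Stabilizers in rational representations

Let $G\le S_m$. We call a representation $\rho:G\to GL_N(\mathbb Q)$ *$\ell$-explicit* if $m$, $N$ and the number of generators are at most $\ell$, and a subroutine writes down $\rho(g)$ for any $g\in G$ in at most $\ell$ steps. We assume $\ell\ge2$.

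We shall reduce the stabilizer of a vector to (R3) by finding a spanning set with short orbits. We use the following fact repeatedly. An eigenvalue of $\rho(g)$ is a root of unity of degree at most $N$ over $\mathbb Q$, so its order is at most $2N^2$. Eigenspaces can therefore be found by trying all such roots.

### 5.1 Short orbits

**5.1 Lemma**
*Let $\rho$ be $\ell$-explicit and $H\le G$. Let $W\subseteq\mathbb C^N$ be an $H$-invariant subspace of dimension $d$ on which $H$ does not act by scalars. There is a subspace $W'\subset W$ such that:*

1. *$1\le\dim W'\le d/2$;*
2. *the $H$-orbit of $W'$ has at most $B=c_0\ell^{9+\log\ell}$ members;*
3. *$W'$ is cut out of $W$ by at most $m^2$ equations $\rho(x)w=\zeta w$, where $x\in H$ and all the numbers $\zeta$ are powers of one root of unity of order at most $2N^2$.*

*If $W$ is given by a basis over the $k$-th cyclotomic field, then $W'$ and its stabilizer in $H$ can be found in time polynomial in $B$, $k$ and the size of that basis.*

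*Proof.* Bars denote images in $PGL(W)$. Compute a chief series of $H$, and let $M$ be its smallest term with $\bar M\ne1$. The preceding term acts by scalars, so $\bar M$ is a minimal normal subgroup of $\bar H$. There are three cases, which can be distinguished by examining commutators of generators of $M$.

*Case 1: the elements of $M$ commute on $W$.* Then $W$ is the direct sum of at least two and at most $d$ joint eigenspaces of $M$. Since $M$ is normal, $H$ permutes them.

Choose a generator of $M$ that is not scalar on $W$, and one of its eigenspaces in $W$ of dimension at most $d/2$. Intersect successively with eigenspaces of the other generators, keeping the intersection nonzero. The result $W'$ is a joint eigenspace, so its orbit has at most $d$ members. The group $M$ acts on $W'$ through a character with cyclic image. A generator of this image is an eigenvalue of some $\rho(y)$, which proves 3.

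In the other two cases we use the following observation. Suppose $\bar x\ne1$ has at most $b$ conjugates in $\bar H$. Let $W'$ be an eigenspace of $x$ in $W$ of dimension at most $d/2$. Each image of $W'$ under $H$ is an eigenspace of a conjugate of $x$, and multiplying an operator by a scalar does not change its eigenspaces. Hence the orbit of $W'$ has at most $bd$ members. It remains to find $x$ with $bd\le B$.

*Case 2: $\bar M$ is abelian, but $M$ does not commute on $W$.* For $x,y\in M$ we have $xyx^{-1}=\beta(x,y)y$ on $W$, where $\beta$ is scalar and multiplicative in each argument. The elements $\bar y$ with $\beta(\cdot,y)=1$ form a normal subgroup of $\bar H$ properly contained in $\bar M$. This subgroup is therefore trivial.

Choose one representative $y$ for each element of $\bar M$. Their restrictions to $W$ are joint eigenvectors for the conjugation action of $M$ on $\mathrm{End}(W)$, with distinct characters. They are linearly independent, so $|\bar M|\le d^2$. Any generator $x$ of $M$ with $\bar x\ne1$ thus gives $b\le d^2$.

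*Case 3: $\bar M$ is nonabelian.* Then $\bar M$ is a direct product of at most $\log(m!)\le m^2$ nonabelian simple groups, which $\bar H$ permutes by conjugation. Compute a composition series of $M$, and take its smallest term with nontrivial image. This image $J$ is isomorphic to the corresponding composition factor. It is a simple subnormal subgroup of $\bar M$, so it is one of the direct factors.

By (R1) we have a faithful primitive action of $J$ on at most $m$ points. Stabilize these points one after another, and let $Y$ be the last nontrivial group in the chain. Then $|Y|\le m$.

We claim that some nonidentity element of $Y$ has at most $c_0m^{4+\log m}$ images under $\mathrm{Aut}(J)$. This is immediate if $|J|\le c_0m^{1+\log m}$.

Otherwise, by (R2), $J=A_a$ acts on subsets. Then $Y$ consists of the even permutations preserving each cell of some partition of $\{1,\dots,a\}$. Since $Y\ne1$, the partition has a cell of size at least three or two cells of size two. So $Y$ contains a 3-cycle or a double transposition. Such an element has at most $a^4\le m^4$ images under $\mathrm{Aut}(A_a)$: for $a\ne6$ this group is $S_a$, and for $a=6$ we have $|A_6|<6^4$. The claim follows.

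This element has at most $b=c_0m^{6+\log m}$ conjugates in $\bar H$, and $bd\le B$. To find it, try a preimage $x$ of every nonidentity element of $Y$, and abandon an orbit enumeration when it exceeds $B$ subspaces.

In every case, the orbit is enumerated by linear algebra over a cyclotomic field, keeping one element of $H$ for each subspace found. Schreier's lemma then gives generators of the stabilizer, which we reduce using (R1). □

**5.2 Lemma**
*If $\rho$ is $\ell$-explicit and $N\ge1$, a subgroup $K\le G$ of index $\exp(O(\log^3\ell))$ that fixes a nonzero rational vector can be computed in time $\exp(O(\log^3\ell))$.*

*Proof.* Start with $H=G$ and $W=\mathbb C^N$. While $H$ does not act on $W$ by scalars, replace $W$ with $W'$ and $H$ with the stabilizer of $W'$. There are at most $\log N$ steps, so $[G:H]\le B^{\log N}$ at the end.

All the spaces $W$ are defined over a cyclotomic field of conductor at most $(2N^2)^{\log N}$. At each step we recompute a basis of $W$ from the accumulated equations $\rho(x)w=\zeta w$. Its size is then polynomial in $\ell$ and the conductor.

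At the end, $H$ acts on $W$ through a character whose image has order at most $2N^2$. Let $K$ be the kernel, computed as the stabilizer of a nonzero vector of $W$. The fixed space of $K$ is nonzero and is defined by rational equations. It therefore contains a nonzero rational vector. □

### 5.2 Reduction to a colouring

**5.3 Proposition**
*Let $\rho$ be $\ell$-explicit, and let $v\in\mathbb Q^N$ have at most $\ell$ bits. The group $\{g\in G\mid\rho(g)v=v\}$ can be computed in deterministic quasipolynomial time.*

*Proof.* Let $V$ be the dual representation. We construct a $G$-invariant spanning set $\Omega\subset V$, starting from the empty set.

While $U=\mathrm{span}\,\Omega$ differs from $V$, apply Lemma 5.2 to $V/U$. The resulting group $K$ fixes a nonzero class. Averaging a representative over $K$ shows that $K$ fixes a vector outside $U$. Compute a basis of the fixed space of $K$ in $V$ from the generators of $K$. Choose a basis vector outside $U$, and add its $G$-orbit to $\Omega$. This orbit has at most $[G:K]$ members.

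Each added vector is obtained from matrices $\rho(g)$ by solving one linear system and applying one group element. It therefore has $\ell^{O(1)}$ bits, with an exponent independent of the round. Consequently, all the quotients $V/U$ are $\ell^{O(1)}$-explicit. After at most $N$ rounds, $\Omega$ spans $V$ and $|\Omega|\le\exp(O(\log^3\ell))$.

Colour $\omega\in\Omega$ by the number $\omega(v)$. An element $g$ preserves the colouring exactly when $\omega(\rho(g)^{-1}v)=\omega(v)$ for all $\omega\in\Omega$, that is, when $\rho(g)v=v$. Apply (R3) to the faithful action of $G$ on $\Omega\sqcup\{1,\dots,m\}$, giving the last $m$ points one extra colour. A quasipolynomial of a quasipolynomial is quasipolynomial. □

## 6 Automatic computation of the groups

### 6.1 Permutations induced by isometries

Let $S\succ0$ and $Q_1,\dots,Q_m$ be rational symmetric matrices of order $r$, and let $G\le S_m$. Define

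$$G^{\rm iso}=\{\sigma\in G\mid\exists T\in GL_r(\mathbb R)\quad T^\top ST=S,\ \ \forall i\ \ T^\top Q_{\sigma(i)}T=Q_i\}.\tag{3}$$

Put $B_i=S^{-1}Q_i$, so that $B_i^*=B_i$. For an $S$-orthogonal $T$, the last condition in (3) is equivalent to $B_{\sigma(i)}T=TB_i$.

For a word $w=i_1\cdots i_k$, put $B_w=B_{i_1}\cdots B_{i_k}$. The empty word gives $I$, and permutations act on words letter by letter. The following criterion is classical (see [10, Sect. 3.3]); we include the proof to obtain the rational matrix $R$.

**6.1 Lemma**
*An element $\sigma\in G$ lies in $G^{\rm iso}$ if and only if $\operatorname{tr}B_{\sigma(w)}=\operatorname{tr}B_w$ for all words $w$. In that case one can compute, in polynomial time, an invertible rational matrix $R$ such that $T=R(R^*R)^{-1/2}$ satisfies (3).*

*Proof.* Necessity is clear. For sufficiency, the tuples $(B_i)$ and $(B_{\sigma(i)})$ make $\mathbb Q^r$ into two modules over the free algebra on $m$ letters. Both are semisimple, because the $S$-orthogonal complement of an invariant subspace is invariant.

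Finite-dimensional semisimple modules in characteristic zero with equal traces are isomorphic [12, Ch. XVII, Cor. 3.8]. Thus $B_{\sigma(i)}R=RB_i$ for some invertible rational $R$. An isomorphism between rational modules can be found in deterministic polynomial time [3].

Taking adjoints gives $R^*B_{\sigma(i)}=B_iR^*$. Hence $R^*R$ commutes with every $B_i$, and so does its positive square root. It follows that $T^*T=I$ and $B_{\sigma(i)}T=TB_i$. □

We use the positive definite inner product $\langle X,X'\rangle=\operatorname{tr}(X^*X')$ on matrices. Define

$$\begin{aligned}\mathcal A_k&=\mathrm{span}_{\mathbb Q}\{B_w\mid |w|\le k\},\\ G_k&=\{\sigma\in G\mid\operatorname{tr}B_{\sigma(w)}=\operatorname{tr}B_w\text{ whenever }|w|\le2k\}.\end{aligned}$$

Thus $G_0=G$, the groups $G_k$ decrease, and all of them contain $G^{\rm iso}$. Put $B_0=I$, and let permutations fix the index 0. On $\mathbb Q^{m+1}\otimes\mathcal A_k$, with $u_0,\dots,u_m$ the standard basis of the first factor, define the bilinear form

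$$\gamma_k(u_i\otimes X,\;u_j\otimes X')=\langle B_iX,\;B_jX'\rangle.$$

**6.2 Lemma**

1. *The rule $\rho_k(\sigma)B_w=B_{\sigma(w)}$, for $|w|\le k$, defines a representation of $G_k$ by isometries of $\mathcal A_k$.*
2. *$G_{k+1}$ is the stabilizer of $\gamma_k$ in $G_k$, where $\sigma$ sends $u_i\otimes X$ to $u_{\sigma(i)}\otimes\rho_k(\sigma)X$.*
3. *$G_{r^2}=G^{\rm iso}$.*

*Proof.* Write $\tilde w$ for the reverse of $w$. Then $\langle B_w,B_{w'}\rangle=\operatorname{tr}B_{\tilde ww'}$.

1. For $\sigma\in G_k$, the sums $\sum_{|w|\le k}a_wB_w$ and $\sum_{|w|\le k}a_wB_{\sigma(w)}$ have equal norms. In particular, one vanishes if the other does. So the rule defines a linear isometry, and it respects products of permutations.

2. The vectors $u_i\otimes B_w$ with $|w|\le k$ span the space. The values of $\gamma_k$ on pairs of them are $\operatorname{tr}(B_{\tilde w}B_iB_jB_{w'})$. Since $i$ and $j$ may be 0, these are exactly the traces of the words of length at most $2k+2$.

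3. Since $1\le\dim\mathcal A_k\le r^2$, there is $t<r^2$ with $\mathcal A_t=\mathcal A_{t+1}$. Let $\sigma\in G_{t+1}$ and $\theta=\rho_{t+1}(\sigma)$. The identity
$$\theta(B_iX)=B_{\sigma(i)}\theta(X)$$
holds for $X=B_w$ with $|w|\le t$. By linearity it holds on all of $\mathcal A_t$, which is closed under left multiplication by each $B_i$. Induction on length gives $\theta(B_w)=B_{\sigma(w)}$ for every word $w$. As $\theta$ is an isometry fixing $I$,
$$\operatorname{tr}B_{\sigma(w)}=\langle\theta(I),\theta(B_w)\rangle=\operatorname{tr}B_w.$$
By Lemma 6.1, $\sigma\in G^{\rm iso}$. □

**6.3 Theorem**
*Given $S,Q_1,\dots,Q_m$ and $G$, generators of $G^{\rm iso}$, and a matrix $R$ for each of them as in Lemma 6.1, can be computed in deterministic quasipolynomial time.*

*Proof.* Let $\ell$ be the input length. For $k\le r^2$, construct a basis of $\mathcal A_k$ consisting of matrices $B_w$. To do so, select from the products of $B_0,\dots,B_m$ with the preceding basis. These matrices are products of at most $r^2$ factors, so they have $\ell^{O(1)}$ bits.

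For $\sigma\in G_k$, we obtain $\rho_k(\sigma)$ by expressing the permuted basis words in this basis. Hence the action of $G_k$ on bilinear forms on $\mathbb Q^{m+1}\otimes\mathcal A_k$ is $\ell^{O(1)}$-explicit, with an exponent independent of $k$. Its dimension is at most $(m+1)^2r^4$, and $\gamma_k$ has $\ell^{O(1)}$ bits.

By Lemma 6.2, $r^2$ successive applications of Prop. 5.3 compute $G^{\rm iso}$. Lemma 6.1 supplies the matrices $R$. □

**6.4 Corollary**
*One can decide in deterministic quasipolynomial time whether two lists of $m$ rational symmetric matrices are simultaneously orthogonally similar after reordering.*

*Proof.* Apply Thm. 6.3 with $S=I$ to the two families $\{Q_i\oplus0\}$ and $\{0\oplus Q_i'\}$, together with $I\oplus0$ and $0\oplus I$. Let $G$ permute each family freely, and also exchange the families while exchanging the last two matrices. The lists are equivalent exactly when some generator of $G^{\rm iso}$ exchanges the families. □

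Taking orthogonal projections gives a quasipolynomial algorithm for the real isometry problem of [10] with permutations allowed, for rational subspaces of any dimensions.

We now return to $P$. Let $r=n+1$ and $q_i(x)=\hat x^\top Q_i\hat x$.

**6.5 Corollary**
*Given a rational $S\succ0$ of order $n+1$, the group*
$$\Gamma_S=\{T\in\mathrm{Aff}(P)\mid\hat T^\top S\hat T=S\}$$
*can be computed in quasipolynomial time.*

*Proof.* Append the matrix $Q_{m+1}=ee^\top$, and let $G=G_D$ fix its index. A matrix preserves this form exactly when its last row is $\pm e^\top$. Moreover, $-I$ preserves every quadratic form. By Lemma 4.1, the matrices occurring in (3) are therefore exactly the $\pm\hat T$ with $T\in\Gamma_S$.

Thm. 6.3 gives generators of $\varphi(\Gamma_S)$ and their lifts. The kernel of $\varphi$ on $\Gamma_S$ consists of the $S$-orthogonal matrices with last row $e^\top$ in the algebra $\mathcal C$ of matrices commuting with $B_1,\dots,B_{m+1}$. A rational basis of $\mathcal C$ is found by solving linear equations. □

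### 6.2 The Euclidean group

Let $L$ be the space of vectors $v$ such that $q_i(x+v)=q_i(x)$ for all $x$ and $i$.

**6.6 Lemma**
*One can compute in polynomial time a basis of $L$ and a rational point $c$ such that $T(c)\in c+L$ for all $T\in\mathrm{Euc}(P)$.*

*Proof.* By (2), both $\Phi=\sum_i\|\nabla q_i\|^2$ and $\Psi=\sum_iq_i^2$ are invariant under $\mathrm{Euc}(P)$.

The function $\Phi$ is a sum of squares of affine functions. Its minimizers form a rational affine subspace $\Lambda$, whose direction is the common kernel of the Hessians of the atoms. For $v$ in this kernel,
$$q_i(x+v)-q_i(x)=\nabla q_i(0)^\top v.$$
Hence every atom is affine on $\Lambda$, and the minimizers of $\Psi$ on $\Lambda$ form a rational affine subspace $c+L$. This subspace is invariant, and it is found by solving two linear least squares problems. □

*Proof of Thm. 1.2(a).* Move the origin to $c$. The translations along $L$ belong to $\mathrm{Euc}(P)$ and lie in the kernel of $\varphi$. By Lemma 6.6, they generate $\mathrm{Euc}(P)$ together with the stabilizer of the origin.

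An orthogonal matrix with last row $e^\top$ has last column $e$. So this stabilizer is $\Gamma_I$, and Cor. 6.5 applies. □

### 6.3 The affine group

It remains to find a rational $S$ preserved by all of $\mathrm{Aff}(P)$. A certificate need not be invariant, and we cannot average it over a group that we do not yet know. Instead, we approximate a canonical choice and round it so that invariance becomes exact.

**6.7 Lemma**
*Given a definite program and a certificate, one can compute in polynomial time a rational $S\succ0$ such that $\mathrm{Aff}(P)=\Gamma_S$.*

*Proof.* List the atoms, the squares of the atoms of degree one, and the constant 1. Let $S_1,\dots,S_s$ be their matrices, and put $S(\lambda)=\sum_j\lambda_jS_j$. By the Schur complement, adding a sufficiently large constant to the certified combination gives a rational $\lambda^0$ of polynomial size with $S(\lambda^0)\succ0$. Scale it so that $\|\lambda^0\|\le1$.

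Each $T\in\mathrm{Aff}(P)$ preserves degrees. By (2), it therefore induces a permutation $\tau$ of the list with
$$\hat T^\top S(\lambda)\hat T=S(\lambda\circ\tau).\tag{4}$$
Some positive power of $\hat T$ preserves $S(\lambda^0)$, so $|\det\hat T|=1$. Hence the function
$$F(\lambda)=\tfrac12\|\lambda\|^2-\ln\det S(\lambda),\qquad S(\lambda)\succ0,$$
is invariant under every such $\tau$. It is also 1-strongly convex.

Choose a rational $\kappa\ge1$ of polynomial size with $\kappa\ge\sum_j\|S_j\|$, using the operator norm. We have $F(\lambda^0)\le\ell^{O(1)}$. On the sublevel set $F\le F(\lambda^0)$,
$$\tfrac12\|\lambda\|^2-r\ln(\kappa\|\lambda\|)\le F(\lambda^0),\qquad\det S(\lambda)\ge\exp(-F(\lambda^0)).$$
The first inequality gives $\|\lambda\|\le\beta$ for an explicit $\beta=\ell^{O(1)}$. All eigenvalues of $S(\lambda)$ are then at most $\kappa\beta$. So the second inequality gives $S(\lambda)\succeq\delta I$ for an explicit $\delta=2^{-\ell^{O(1)}}\le1$.

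Thus the sublevel set is compact, and $F$ has a unique minimizer $\lambda^*$. By uniqueness, $\lambda^*\circ\tau=\lambda^*$ for every induced $\tau$.

The convex body
$$\{\lambda\mid\|\lambda\|\le\beta+1,\ S(\lambda)\succeq\tfrac\delta2I\}$$
contains $\lambda^*$ and the ball of radius $\delta/(2\kappa)$ about $\lambda^0$. Membership is decidable in polynomial time. On this body, $F$ has Lipschitz constant $2^{\ell^{O(1)}}$ and can be evaluated to polynomially many digits in polynomial time.

The ellipsoid method [5, Sect. 4.3], applied to the truncated epigraph, therefore minimizes $F$ to polynomially many digits in polynomial time. By strong convexity, we obtain a rational $\lambda'$ with
$$\|\lambda'-\lambda^*\|\le\varepsilon=\frac{\delta}{4\kappa s}.$$

Join indices $i,j$ whenever $|\lambda_i'-\lambda_j'|\le2\varepsilon$. On each connected component, replace all coordinates by their minimum, and call the result $\lambda$.

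The indices $j$ and $\tau(j)$ are always joined, because $\lambda_j^*=\lambda_{\tau(j)}^*$. Hence $\lambda\circ\tau=\lambda$ exactly, and (4) shows that $S=S(\lambda)$ is invariant. Finally, $|\lambda_j-\lambda_j^*|\le2s\varepsilon$ for all $j$. So $\|S-S(\lambda^*)\|\le\delta/2$, and $S\succ0$. □

*Proof of Thm. 1.2(b).* Combine Lemma 6.7 with Cor. 6.5, taking $c=0$ and $L=\{0\}$. □

## 7 Symmetry Breaking Constraints

The computed groups yield *narrowings* in the sense of [13]: reformulations that keep at least one optimum when one exists, and are infeasible only if the original is. We use the classical Dirichlet domain construction, studied for finite groups in [20]. For continuous groups it also gives equations.

Let $\Gamma=\Gamma_S$ be either of the compact groups computed above, and fix $y\in\mathbb Q^n$. Consider the constraints

$$(X\hat y)^\top S\hat x=0,\qquad(\hat y-\hat T\hat y)^\top S\hat x\ge0.\tag{5}$$

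Here $X$ ranges over a rational basis of the $S$-skew elements of $\mathcal C$, and $T$ ranges over any finite subset of $\Gamma$.

**7.1 Proposition**
*Adjoining (5) to $P$ gives a narrowing. The equations are rational, and they define an affine subspace whose codimension is the dimension of the orbit $\Gamma y$.*

*Proof.* In any orbit of $\Gamma$, choose $x$ maximizing $\hat y^\top S\hat x$. For $T\in\Gamma$,
$$(\hat T\hat y)^\top S\hat x=\hat y^\top S\hat T^{-1}\hat x\le\hat y^\top S\hat x.$$
This gives the inequalities. Taking $\hat T=\exp(tX)$ and differentiating at $t=0$ gives the equations. Thus every orbit keeps a point.

The vectors $X\hat y$ span the tangent space of $\Gamma y$. Since $S$ is invertible and the equations are consistent, the codimension is as stated. □

## 8 Application to the Kissing Number Problem

For $N\ge2$ spheres in $\mathbb R^D$, consider

$$\left.\begin{array}{rl}\min&-\alpha\\ \forall i\le N&\|x^i\|^2-4=0\\ \forall i<j\le N&4\alpha-\|x^i-x^j\|^2\le0\\ &0\le\alpha\le1,\end{array}\right\}\tag{6}$$

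with one atom per function. This is the model of [13, Sect. 9] without the redundant bounds $x^i\in[-2,2]^D$. It is definite, as $\alpha^2+\sum_i(\|x^i\|^2-4)$ is strictly convex.

Liberti obtains the group $S_D\times S_N$ after rewriting the distance constraints by hand as $2\alpha+x^i\cdot x^j-4\le0$ [13, Thm. 9.2]. The larger symmetry group below is familiar. The point is that Thm. 1.2 returns it from the formulation alone.

**8.1 Proposition**
*With either form of the distance constraints, $\mathrm{Aff}(P)=\mathrm{Euc}(P)\cong O(D)\times S_N$.*

*Proof.* Orthogonal maps applied to all centres, and permutations of the centres, clearly belong to $\mathrm{Euc}(P)$.

Conversely, let $T\in\mathrm{Aff}(P)$. It preserves the objective, hence $\alpha$, and it permutes the equations. So for some $\pi\in S_N$, the block $\pi(i)$ of $T(x,\alpha)$ has squared norm $\|x^i\|^2$. This block is affine and vanishes whenever $x^i=0$. It therefore equals $O_ix^i$ for some $O_i\in O(D)$.

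After composition with $T$, the distance constraint for $\{\pi(i),\pi(j)\}$ involves exactly the blocks $i$ and $j$. It must be the constraint for $\{i,j\}$. Comparing bilinear terms gives $O_i^\top O_j=I$, so all the $O_i$ coincide. □

For $N\ge D$, take $y$ whose centres span $\mathbb R^D$. Prop. 7.1 then eliminates $D(D-1)/2$ variables automatically.

## 9 Conclusion

The quasipolynomial bound for the formulation group extends to all Euclidean symmetries of a formulation with quadratic atoms. For definite programs with a certificate, it extends to all affine symmetries. The result is theoretical: we have not implemented the algorithm.

Two questions remain open. The first is whether $\mathrm{Aff}(P)$ can be computed in quasipolynomial time without definiteness, when an invariant inner product need not exist. The second is whether computing $\mathrm{Euc}(P)$ reduces to Graph Isomorphism in polynomial time, as computing $G_P$ does.
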